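# Hebbian learning in a LIF neural network and longest increasing subsequences of spikes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the leaky integrate-and-fire (LIF) model of Perthame, Salort and Wainrib, a synaptic weight is reinforced by the activity of all the neurons which share that weight. We ask which finite network obeys such a rule, and we give one in the inhibitory case. A coincidence of two spikes adds a quantum to one weight, which pushes the weights it would overtake. Each weight is then the discounted length of a longest increasing subsequence in the raster of coincidences.

We assume a bounded Lipschitz input, bounded initial weights, and initial densities vanishing linearly at the firing threshold. At any learning speed, we prove that the network converges, on bounded time intervals, to a global weak solution of the learning equation, uniquely characterized by a variational formula. Among the infinitely many known steady states, this limit keeps exactly those with a triangular output. For zero initial weights, stationary initial potentials and short coincidence windows, the largest weight has Tracy–Widom fluctuations at the onset of learning.

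## 1 Introduction

A mean-field equation describes a neural network to the extent that some large system of spiking neurons follows it. For noisy LIF neurons with fixed weights, both the equation and its derivation have been studied in depth [6, 8, 11]. Mean-field descriptions are also being developed for networks with short-term plasticity, adaptive edges or spike-timing dependent plasticity [2, 10, 17].

Perthame, Salort and Wainrib [20] proposed a LIF equation with Hebbian learning which has an unusual feature. The speed of a weight $w$ involves the *density* of neurons at $w$, so the equation is quasilinear and one expects shocks. They constructed infinitely many steady states. They selected one by adding a diffusion in $w$, for monotone inputs and after a formal slow-learning limit. The evolution problem has since been explored numerically [16, 24] and is reviewed in [8, §1.11.5]. To our knowledge, the literature contains neither a construction of its solutions nor a network from which it derives.

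We address three questions, for inhibitory weights and under assumptions (3)–(4) below.

1. Is there a finite network, with plasticity triggered by spikes, whose limit is this equation?
2. What do its weights compute, and which weak solutions does it select?
3. How do the weights fluctuate around the limit?

The answers come from Ulam's problem. When neurons are ranked by weight, the learning rule takes the form $\partial_tY\,\partial_mY=b$, the equation of longest increasing subsequences. Its microscopic counterpart is Hammersley's process [1, 15], which Seppäläinen [22] related to the Burgers equation. The variational formula for independent non-uniform points is due to Deuschel and Zeitouni [12], and its Hamilton–Jacobi theory to Calder, Esedoḡlu and Hero [7].

The closest work in neuroscience is by Fournier, Tanré and Veltz [14], who found longest increasing subsequences in a model of annihilating dendritic fronts. They construct the limiting process. They leave the convergence of their network open, because the points it generates are not independent [14, §1.8]. The same obstacle occurs here: the weights act on the spikes, and a vanishing fraction of misplaced points can change the longest subsequence completely. We overcome it, for our model, by bracketing the raster between two clouds produced by independent neurons.

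Section 2 presents the equation and the network. In Section 3 we construct the variational solution, and in Section 4 we prove the mean-field limit, which is the main result. Section 5 identifies the steady states that the limit keeps. Section 6 treats the fluctuations at early times, starting from zero weights.

## 2 Macroscopic and microscopic models of the learning rule

### 2.1 The structured LIF equation with learning

Fix $a,\varepsilon>0$ and $V_R<V_F$. We take $w\le0$ and the learning strength $K=-1$, as in [20, Sections 7–8]. The density $p(v,w,t)$, $v<V_F$, obeys

$$
\begin{cases}
\partial_tp+\partial_v\big[(-v+I(w)+w\sigma(\bar N))p\big]-\varepsilon\,\partial_w\big[(\bar NN+w)p\big]-a\,\partial_{vv}p=N\,\delta(v-V_R),\\[3pt]
p(V_F,w,t)=0,\qquad N(w,t)=-a\,\partial_vp(V_F,w,t),\qquad \bar N(t)=\int N(w,t)\,dw .
\end{cases}\tag{1}
$$

As in [6], a *weak solution* is a nonnegative pair $(p,N)$, with $\bar N=\int N\,dw$, such that for all $\phi\in C_c^\infty(\mathbb R^2\times[0,\infty))$,

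$$
\begin{aligned}
&\iiint p\,\big[\phi_t+(-v+I+w\sigma(\bar N))\phi_v-\varepsilon(\bar NN+w)\phi_w+a\phi_{vv}\big]\\
&\qquad+\iint N\,\big[\phi(V_R,w,t)-\phi(V_F,w,t)\big]+\int\phi(\cdot,0)\,dp^0=0 .
\end{aligned}\tag{2}
$$

We assume that

$$
I \text{ is bounded and Lipschitz},\qquad \sigma:\mathbb R^+\to\mathbb R^+\text{ is locally Lipschitz}.\tag{3}
$$

The initial datum is $p^0=q^0(v|w)\,dv\,H^0(dw)$. Here $H^0$ is a probability measure, possibly with atoms, and $q^0(\cdot|w)$ is a Borel family of probability densities. We assume that, for some $C_0$,

$$
\operatorname{supp}H^0\subset[-C_0,0],\qquad \frac{V_F-v}{C_0}\le q^0(v|w)\le C_0(V_F-v)\quad\text{for }0<V_F-v<\frac1{C_0}.\tag{4}
$$

Thus every subpopulation initially fires at a positive and finite rate.

We work with $x=-w\ge0$ and write $D(x,N)=I(-x)-x\sigma(N)$ for the current. Let $X^0:[0,1]\to\mathbb R^+$ be the quantile function of $x$ under $H^0$, and set $q_m=q^0(\cdot\,|-X^0(m))$. We call $m$ the *rank*.

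### 2.2 A finite network

Fix $0<\alpha<1$. For $n$ neurons, the coincidence window $\tau$ and the weight quantum $\delta_n$ are given by

$$
\tau=n^{-\alpha},\qquad \lambda=n\tau,\qquad \delta_n=\sqrt{\varepsilon/\lambda}.
$$

The ranks $m_i$ are independent and uniform on $(0,1)$, and $x_i(0)=X^0(m_i)$. Given the ranks, the potentials $V_i(0)$ are independent with densities $q_{m_i}$. The pairs $(V_i(0),-x_i(0))$ are therefore independent with law $p^0$. The measured activity is

$$
\bar N_n(t)=\lambda^{-1}\,\#\{j:\ \text{neuron } j\text{ fired during }[t-\tau,t)\}.
$$

The dynamics has three ingredients.

- **Integrate and fire.** With independent Brownian motions, $dV_i=(-V_i+\mu_i)\,dt+\sqrt{2a}\,dB_i$, where $\mu_i=D(x_i,\bar N_n)$. At $V_F$ the neuron fires and is reset to $V_R$.
- **Coincidence.** When a neuron fires at time $t$, it draws a partner uniformly among the $n$ neurons. The spike is *Hebbian* if the partner fired during $[t-\tau,t)$. This has probability $\tau\bar N_n(t)$.
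- **Plasticity.** Weights decay according to $\dot x_j=-\varepsilon x_j$. At a Hebbian spike of neuron $i$,

$$
x_j\ \longleftarrow\ \max(x_j,\ x_i+\delta_n)\qquad\text{for all } j \text{ with } m_j\ge m_i .\tag{5}
$$

Rule (5) is the smallest increase of the weights which gives one quantum to neuron $i$ and preserves their order. It affects only neurons whose weight is within $\delta_n$ of $x_i$. These play the role of the subpopulation of weight $w$ in [20].

Since $\mu_i\le\|I\|_\infty$, comparison with a constant current shows that spikes do not accumulate. Two spikes are almost surely never simultaneous (see Lemma 4.3).

### 2.3 Weights as longest chains

A *chain* in a finite set $S\subset[0,1]\times\mathbb R^+$ is a sequence of its points with nondecreasing ranks and increasing times. Let $\ell(S)$ be the maximal length of a chain. Define also

$$
Y_S(m,t)=\max\Big\{X^0(\xi_0)+\delta_n\sum_{j=1}^ke^{\varepsilon s_j}\Big\},
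$$

where the maximum is over $k\ge0$ and chains $(\xi_j,s_j)_{1\le j\le k}$ in $S$, with $0\le\xi_0\le\xi_1\le\dots\le\xi_k\le m$ and all $s_j\le t$. This quantity increases with $S$.

**Lemma 2.1.** *Let $\Pi$ be the set of points $(m_i,t)$ such that neuron $i$ emits a Hebbian spike at time $t$. Then $x_i(t)=e^{-\varepsilon t}\,Y_\Pi(m_i,t)$.*

**Proof.** The quantities $e^{\varepsilon t}x_j(t)$ and $Y_\Pi(m_j,t)$ agree at $t=0$ and are constant between Hebbian spikes. A new point $(m_i,t)$ can only be the last point of a chain. For $m\ge m_i$, it replaces $Y_\Pi(m,t^-)$ by its maximum with $Y_\Pi(m_i,t^-)+\delta_ne^{\varepsilon t}$. This is (5). ∎

## 3 Variational solution of the learning equation

Let $X(m,t)$ be the value of $x$ at rank $m$, and let $r(m,t)$ be the firing rate per neuron at this rank. Formally $N=r/\partial_mX$, so the learning rule reads $\partial_tX=\varepsilon(\bar Nr/\partial_mX-X)$. With $Y=e^{\varepsilon t}X$, it becomes

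$$
\partial_tY\ \partial_mY=b:=\varepsilon e^{2\varepsilon t}\,\bar N(t)\,r(m,t).\tag{6}
$$

This motivates the following definitions. For a bounded Borel function $\beta\ge0$, set

$$
U[\beta](m,t)=\sup_\gamma\Big\{X^0(\gamma(0))+2\sqrt\varepsilon\int_0^te^{\varepsilon s}\sqrt{\beta(\gamma(s),s)\,\dot\gamma(s)}\ ds\Big\},
$$

where $\gamma:[0,t]\to[0,m]$ is absolutely continuous and nondecreasing. For a deterministic current $\mu(t)$, let $R_m[\mu](t)$ be the mean firing rate of one neuron with initial law $q_m$.

A *variational solution* is a pair $(X,r)$ of nonnegative Borel functions, bounded on bounded time intervals, such that

$$
X=e^{-\varepsilon t}\,U[\bar Nr],\qquad r(m,\cdot)=R_m\big[D(X(m,\cdot),\bar N)\big],\qquad \bar N=\int_0^1r\,dm .\tag{7}
$$

Let $V^m_t$ be the potential of the neuron appearing in (7). We denote by $p(t)$ the law of $(V^m_t,-X(m,t))$ when $m$ is uniform, and by $H(t)$ its marginal in $w$.

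**Theorem 3.1 (Existence and uniqueness).** *Assume (3)–(4). For every $\varepsilon>0$ there is a unique variational solution, and it is global. It has the following properties.*

*(i) On each interval $(0,T]$ we have $0<r_-\le r\le r_+$, $\ |\partial_tr|\le C/t$, and $H(t)$ has a density bounded by $C/\sqrt t$.*

*(ii) The function $Y=e^{\varepsilon t}X$ solves (6) almost everywhere, and $p$ is a weak solution of (1).*

*(iii) For this $b$, $Y$ is the smallest function $\tilde Y$, nondecreasing in both variables, such that $\tilde Y(\cdot,0)\ge X^0$ and $\partial_t\tilde Y\,\partial_m\tilde Y\ge b$ almost everywhere.*

Uniqueness does not extend to all weak solutions, as Section 5 shows. The proof is a fixed point on $r$, and we first collect the estimates on a single neuron. From now on, constants may depend on $T$ and on the data.

### 3.1 Main properties of the firing rate

Let $f^0_\mu$ be the density of the first spike time of a neuron started from $q_m$. For $s>0$, let $f^s_\mu$ be the density of the next spike time after a reset at time $s$. The *hazard* is $h^s_\mu(t)=f^s_\mu(t)/(1-\int_s^tf^s_\mu)$. We write

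$$
\mathcal Jg(t)=\int_0^t(t-u)^{-1/2}g(u)\,du .
$$

**Lemma 3.2.** *Consider Borel currents on $[0,T]$ bounded in absolute value by $M$. Uniformly in $m$ and $s$:*

*(i) $0<r_-\le R_m[\mu]\le r_+$, $\ h^s_\mu\le h_+$ and $1-\int_s^Tf^s_\mu\ge1/C$. For currents $\mu\le\|I\|_\infty$, the bound $r_+$ does not depend on $M$.*

*(ii) $|R_m[\mu]-R_m[\tilde\mu]|+|h^s_\mu-h^s_{\tilde\mu}|\le C\,\mathcal J|\mu-\tilde\mu|$.*

*(iii) For $1\le\kappa\le2$ and $\kappa t\le T$,*
$$
|R_m[\mu](\kappa t)-R_m[\mu](t)|\le C(\kappa-1)+C\,\mathcal J|\mu(\kappa\,\cdot)-\mu|(t).
$$

**Proof.** *Step 1. An integral equation.* To cover (iii), we let the neuron run at speed $\kappa\in[1,2]$. Until the next spike, $Z=V_F-V$ solves
$$
dZ=\kappa(c-Z)\,dt+\sqrt{2a\kappa}\,dB,\qquad c=V_F-\mu .
$$
Both for $s=0$ and after a reset, the law $\nu$ of $Z_s$ satisfies $\nu((0,z])\le Cz^2$. With $\Delta=t-s$, an integration by parts gives

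$$
\int z^je^{-z^2/(C\Delta)}\,\nu(dz)\le C'\Delta^{1+j/2},\qquad j=0,1.\tag{8}
$$

Set $g(y,\Sigma)=y\,(2\pi\Sigma^3)^{-1/2}e^{-y^2/2\Sigma}$. We use the following classical result [13, 21]. If $\psi\in C^1$ and $\psi(0)>0$, the first zero of $\psi+B$ has a continuous density $f$, and
$$
f(u)=g(\psi(u),u)-\int_0^ug(\psi(u)-\psi(u'),u-u')\,f(u')\,du' .
$$
When $c$ is continuous, $e^{\kappa\Delta}Z_t$ has this form in the time $u=a(e^{2\kappa\Delta}-1)$. The density $f$ of the next spike therefore solves

$$
f(t)=\int k(z,s,t)\,\nu(dz)-\int_s^tk(0,u,t)f(u)\,du,\tag{9}
$$

where
$$
k(z,s,t)=2a\kappa\,g(y,\Sigma),\qquad y=ze^{-\kappa\Delta}+\kappa\int_s^te^{-\kappa(t-u)}c(u)\,du,\qquad \Sigma=a(1-e^{-2\kappa\Delta}).
$$

*Step 2. Stability.* We have $\Sigma\asymp\Delta$ and $|y-ze^{-\kappa\Delta}|\le C\Delta$. We also have
$$
|\partial_yg|\le C\Sigma^{-3/2}e^{-y^2/4\Sigma},\qquad |g|+|\Sigma\,\partial_\Sigma g|\le C|y|\,\Sigma^{-3/2}e^{-y^2/4\Sigma}.
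$$
Differentiating along the segment from $(\kappa,\mu)$ to $(\tilde\kappa,\tilde\mu)$, we obtain
$$
|k|\le C\,\frac{z+\Delta}{\Delta^{3/2}}\,e^{-z^2/(C\Delta)},\qquad
|k-\tilde k|\le C\,\frac{(z+\Delta)|\kappa-\tilde\kappa|+\int_s^t|\mu-\tilde\mu|}{\Delta^{3/2}}\,e^{-z^2/(C\Delta)} .
$$
By (8), the source in (9) is bounded, and the kernel is $O((t-u)^{-1/2})$. For any bounded Borel $c$, the Neumann series thus gives a unique bounded solution. It is continuous for $t>s$ and depends measurably on the parameters.

Let $E=|\kappa-\tilde\kappa|+\mathcal J|\mu-\tilde\mu|$. The second estimate, (8) and Fubini's theorem give $|f-\tilde f|\le CE+C\mathcal J|f-\tilde f|$. Now $\mathcal J\mathcal J=\pi\int_0^t$, and $\mathcal JE(t)+\int_0^tE\le CE(t)$. One iteration and Gronwall's lemma yield

$$
|f-\tilde f|\le CE.\tag{10}
$$

If $c$ is only Borel, we approximate it boundedly and almost everywhere by continuous functions. The solutions of (9) converge by (10). The hitting times converge almost surely, because $Z$ takes negative values immediately after its first zero. So (9) still gives the density of the next spike.

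*Step 3. A one-sided bound.* If $\mu\le\|I\|_\infty$, then $y\ge ze^{-\kappa\Delta}-C\Delta$ with $C$ independent of $M$. Distinguishing the two signs of $y$, we get
$$
k(z,s,t)\le C\Delta^{-1}e^{-z^2/(C\Delta)},\qquad -k(0,u,t)\le C(t-u)^{-1/2}.
$$
Since $f\ge0$, (8) and (9) give $f\le C+C\mathcal Jf$. Hence $f\le C$ independently of $M$.

*Step 4. Lower bounds.* Take $\kappa=1$ and let $\mathbb P_c$ be the law of $Z$ on $[s,T]$. By Girsanov's formula, the product of the densities of $\mathbb P_c$ and $\mathbb P_{-c}$ with respect to $\mathbb P_0$ is $\exp(-\frac1{2a}\int c^2)$. The Cauchy–Schwarz inequality gives, for every event $A$,

$$
\mathbb P_0(A)^2\le C\,\mathbb P_c(A)\,\mathbb P_{-c}(A).\tag{11}
$$

Under $\mathbb P_0$, the probability of no spike before $T$ is bounded below, since $\nu((0,z])\le Cz^2$. By (11), the same holds under $\mathbb P_c$.

For $c=0$ the kernel $k(0,u,t)$ vanishes. When $s=0$, (4) and (9) then give
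$$
f(t)\ge\frac1C\int_0^{1/C_0}z^2\,t^{-3/2}e^{-Cz^2/t}\,dz\ge\frac1{C'} .
$$
Apply (11) to the event that the first spike falls in a short interval, and use the upper bound on the density under $\mathbb P_{-c}$. This gives $f^0_\mu\ge r_->0$ for every current bounded by $M$.

*Step 5. Conclusion.* The statements on the hazard follow from (10) and Step 4. Those on $R=R_m[\mu]$ follow by Gronwall's lemma from the renewal equation
$$
R(t)=f^0_\mu(t)+\int_0^tR(s)f^s_\mu(t)\,ds .
$$
For (iii), note that the neuron with speed $\kappa$ and current $\mu(\kappa\,\cdot)$ has rate $\kappa R(\kappa t)$. ∎

### 3.2 Conclusion of the proof of Theorem 3.1

The function $U[\beta]$ is nondecreasing in $m$, $t$ and $\beta$. Since $\int\dot\gamma\le1$, the Cauchy–Schwarz inequality shows that it is $\frac12$-Hölder in $t$, and that one may impose $\gamma(t)=m$ in its definition. It also gives

$$
|\sqrt\beta-\sqrt{\tilde\beta}\,|(m,s)\le\omega(s)\ \text{ for all } m,s\quad\Longrightarrow\quad|U[\beta]-U[\tilde\beta]|(m,t)\le C\|\omega\|_{L^2(0,t)} .\tag{12}
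$$

If $\beta$ does not depend on time, then for paths joining $(m',t')$ to $(m'',t'')$,

$$
\sup_\gamma\int_{t'}^{t''}\sqrt{\beta(\gamma)\dot\gamma}\ ds=\Big((t''-t')\int_{m'}^{m''}\beta\Big)^{1/2}.\tag{13}
$$

The upper bound is Cauchy–Schwarz again. It is approached by taking $(\beta(\gamma)+\rho)\dot\gamma$ constant and letting $\rho\to0$.

*Fixed point.* Take $r_+$ from Lemma 3.2 for currents below $\|I\|_\infty$. If $0\le r\le r_+$, the function $X$ given by (7) is bounded. This fixes $M$, and then $r_-$. Every variational solution therefore takes its values $r$ in $[r_-,r_+]$.

Equations (7) define a map $r\mapsto R_m[D(X,\bar N)]$ on the Borel functions with values in $[r_-,r_+]$. We use the norm $\|r\|_L=\sup_{m,t}e^{-Lt}|r|$. By (12), the current is a Lipschitz function of $r$ for this norm, uniformly in $L$. The operator $\mathcal J$ has norm at most $\sqrt{\pi/L}$. By Lemma 3.2(ii), the map is a contraction for large $L$. This proves existence and uniqueness on every $[0,T]$.

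*Regularity in time.* For $\kappa\in[1,2]$, rescaling the paths gives
$$
Y(m,\kappa t)=U[\beta_\kappa](m,t),\qquad \beta_\kappa(m,s)=\kappa e^{2\varepsilon(\kappa-1)s}(\bar Nr)(m,\kappa s).
$$
Let $G=\sup_{m,\,t\le T/2}e^{-Lt}|r(m,\kappa t)-r(m,t)|$. By (12),
$$
|Y(m,\kappa t)-Y(m,t)|\le C\sqrt t\,(\kappa-1+Ge^{Lt}).
$$
Lemma 3.2(iii) then yields $G\le C(\kappa-1)+CL^{-1/2}G$. For large $L$ we get $G\le C(\kappa-1)$. As $T$ is arbitrary, $r$ and $Y$ are locally Lipschitz in $t>0$, uniformly in $m$, with

$$
|\partial_tr|\le C/t,\qquad 0\le\partial_tY\le C/\sqrt t .\tag{14}
$$

*Equation (6).* A function which is nondecreasing in each variable is differentiable almost everywhere [9]. Take an interior point $(m,t)$ where $Y$ is differentiable and $m$ is a Lebesgue point of $b(\cdot,t)$. For small $\rho$, every path ending at $(m,t)$ passes through a point $(m-(1-\xi)\rho,\ t-\xi\rho)$ with $0<\xi\le1$. We split the paths there and use (13) and (14):
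$$
Y(m,t)=\sup_{\xi}\Big\{Y\big(m-(1-\xi)\rho,\ t-\xi\rho\big)+2\rho\sqrt{b(m,t)\,\xi(1-\xi)}\Big\}+o(\rho).
$$
Therefore
$$
\max_{0\le\xi\le1}\big\{2\sqrt{b\,\xi(1-\xi)}-\xi\,\partial_tY-(1-\xi)\,\partial_mY\big\}=0 .
$$
The left side is the largest eigenvalue of the symmetric matrix with diagonal entries $-\partial_tY$, $-\partial_mY$ and off-diagonal entry $\sqrt b$. Its determinant thus vanishes, which is (6).

*Return to the weight variable.* By (6) and (14), $\partial_mY\ge\sqrt t/C$ almost everywhere. Monotonicity in $m$ and continuity in $t$ give $X(m',t)-X(m,t)\ge\sqrt t\,(m'-m)/C$ for all $m<m'$. Hence $H\le C/\sqrt t$.

The distribution function of $x$ takes the value $m$ at $X(m,t)$. By the chain rule, $H(-X,t)\,\partial_mX=1$ for almost every $m$. Let $N(\cdot,t)$ be the density of the image of $r\,dm$ under $-X(\cdot,t)$. Then $\int N\,dw=\bar N$ and $N(-X,t)=r/\partial_mX$.

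So, for almost every $m$, the absolutely continuous function $W(t)=-X(m,t)$ solves $\dot W=-\varepsilon(\bar NN(W,t)+W)$. Apply Itô's formula to $\phi(V^m_t,W(t),t)$, take expectations and integrate in $m$. The resets have mean density $r$, and we obtain (2).

*Minimality.* Let $\tilde Y$ be as in (iii). Fix a path $\gamma$ and a subdivision $0<t_0<\dots<t_J=t$ of small mesh $\rho$. On the rectangle with corners $(\gamma(t_{j-1}),t_{j-1})$ and $(\gamma(t_j),t_j)$, we have $b\ge b_j(m):=b(m,t_j)-C\rho/t_0>0$.

In the coordinate $\xi=\int b_j\,dm$, we have $\partial_\xi\tilde Y\,\partial_t\tilde Y\ge1$. The derivative of $\tilde Y$ along the diagonal vector $(\Delta\xi,\Delta t)$ is therefore at least $2\sqrt{\Delta\xi\,\Delta t}$ almost everywhere. Integrate along almost every parallel segment close to the diagonal. By monotonicity and (13), the increment of $\tilde Y$ between the corners is at least
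$$
2\sqrt{\Delta\xi\,\Delta t}\ \ge\ 2\int_{t_{j-1}}^{t_j}\sqrt{b_j(\gamma)\dot\gamma}\ ds .
$$
We sum over $j$, let $\rho\to0$ and then $t_0\to0$. This gives $\tilde Y\ge Y$. ∎

## 4 Mean-field limit of the network

**Theorem 4.1 (The network solves the learning equation).** *Assume (3)–(4), and let $\varepsilon>0$ and $0<\alpha<1$. Let $(X,r)$ be the variational solution. For all $0<t_1<T$, as $n\to\infty$,*
$$
\max_{i\le n}\ \sup_{t\le T}|x_i(t)-X(m_i,t)|+\sup_{t_1\le t\le T}|\bar N_n(t)-\bar N(t)|\longrightarrow0\quad\text{in probability}.
$$
*For each $t$, the empirical measure $\frac1n\sum_i\delta_{(V_i(t),-x_i(t))}$ converges weakly, in probability, to the weak solution $p(t)$ of (1).*

The coupling is not assumed small, and the limit is not assumed smooth.

A naive closure gives a different answer. If the weights were spread smoothly at scale $\delta_n$, rule (5) would move them at speed $\lambda\bar NN\int_0^{\delta_n}(\delta_n-y)\,dy=\frac12\varepsilon\bar NN$. The true speed is twice as large, and it is fixed by the constant $2$ in Ulam's problem.

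Below, "with high probability" means with probability tending to $1$.

### 4.1 Chains in an independent cloud

A *sample of density $\beta$* is the set produced by $n$ independent trials. Each trial gives at most one point of $[0,1]\times[0,T]$, with sub-probability density $\tau\beta$. By adding or deleting points, samples with ordered densities can be coupled so that they are ordered by inclusion.

The next lemma adapts the limit theorems of [7, 12] to discounted chains and to densities which are only measurable in $m$.

**Lemma 4.2.** *Let $\beta\ge0$ be bounded and Borel. Suppose that it is Lipschitz in $t$, uniformly in $m$, on $[0,t_0)$ and on $[t_0,T]$. If $S$ is a sample of density $\beta$, then $\sup|Y_S-U[\beta]|\to0$ in probability.*

**Proof.** Cut $[0,T]$ into intervals $J_1,\dots,J_k$ of length at most $\rho$, with $t_0$ among the endpoints. We can bracket $\beta$ between two densities which are constant in time on each $J_j$ and differ by $O(\rho)$. By (12), this changes $U$ by $O(\sqrt\rho)$. Replacing $e^{\varepsilon s}$ by a constant $e_j$ on $J_j$ changes $Y_S$ and $U$ by a factor at most $e^{\varepsilon\rho}$. It is therefore enough to treat the frozen problem.

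In that case, with $J_j^t=J_j\cap[0,t]$,
$$
Y_S(m,t)=\sup_{\xi_0\le\dots\le\xi_k\le m}\Big\{X^0(\xi_0)+\sum_je_j\,\delta_n\,\ell\big(S\cap([\xi_{j-1},\xi_j]\times J_j^t)\big)\Big\}.
$$
Given their number, the points in one of these rectangles are independent with a product density. They thus define a uniform permutation. The longest increasing subsequence of a uniform permutation of size $d$ has length $(2+o(1))\sqrt d$ in probability [18, 23]. Hence
$$
\delta_n\,\ell\big(S\cap([\xi,\xi']\times J_j^t)\big)\longrightarrow2\Big(\varepsilon\,|J_j^t|\int_\xi^{\xi'}\beta\Big)^{1/2}\quad\text{in probability}.
$$
The left side is monotone in each of $\xi,\xi',t$ and the limit is continuous, so the convergence is uniform. By (13), the resulting supremum is the frozen $U[\beta]$. ∎

### 4.2 Bracketing the spikes by independent neurons

The currents depend on the past only through the spikes and their Hebbian marks. This allows us to eliminate the potentials and to use the Poisson embedding of point processes, as in [5].

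Let $s_i(t)$ be the last spike time of neuron $i$ before $t$, or $0$ if there is none. Set $h_i(t)=h_{\mu_i}^{s_i(t)}(t)$. Let $\mathcal P_i$ be independent Poisson measures of unit intensity on $\mathbb R^+\times\mathbb R^+\times[0,1]$, independent of the ranks.

**Lemma 4.3.** *The marked spike trains have the same law as the following process: an atom $(t,z,u)$ of $\mathcal P_i$ is a spike if $z\le h_i(t)$, and it is Hebbian if moreover $u\le\tau\bar N_n(t)$.*

*Given the ranks and the marked spikes up to time $t$, the $V_i(t)$ are independent. The conditional law $\pi_i$ of $V_i(t)$ is that of one neuron driven by $\mu_i$ since its last reset (or since time $0$), conditioned not to have fired since.*

**Proof.** We argue by induction on the spikes of the network. The description of the conditional law holds at time $0$. Suppose that it holds at a spike time.

Until the next spike, the currents are known functions of the history. The neurons therefore evolve independently, and their next firing times are independent, absolutely continuous, with hazards $h_i$. The next spike of the network occurs at the smallest of these times, exactly as in the Poisson construction. Its mark is drawn independently, with probability $\tau\bar N_n$.

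Given the time of this spike and the neuron which emits it, each other neuron is conditioned only on its own survival. The description thus persists. At a fixed time $t$ between two spikes, all the neurons are conditioned in this way. ∎

We now work with this construction. Fix a deterministic reference current $\bar\mu(m,t)$ bounded by $M$, with rates $r(m,\cdot)=R_m[\bar\mu(m,\cdot)]$ and $\bar N=\int r\,dm$. Fix a nondecreasing function $\omega:[0,T]\to(0,1]$, possibly depending on $n$. We call a time $t$ *good* if, for all $i$,
$$
|\mu_i|\le M\ \text{ on }[0,t),\qquad \mathcal J|\mu_i-\bar\mu(m_i,\cdot)|\le\omega\ \text{ on }[0,t].
$$

**Lemma 4.4.** *There are sets $S_i^-\subset S_i^+$ of atoms of $\mathcal P_i$ with $z\le h_+$, which have the properties below. They are determined, by the same rule for all $i$, by $m_i$ and the coordinates $(t,z)$ of the atoms of $\mathcal P_i$.*

*(i) Up to and including any good time, the set of spikes of neuron $i$ lies between $S_i^-$ and $S_i^+$.*

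*(ii) Given $m_i=m$, the times of $S_i^\pm$ have mean densities $r^\pm(m,t)$ with $|r^\pm-r|\le C\omega(t)$.*

*(iii) With high probability, at all good times,*
$$
\Big|\bar N_n(t)-\frac1\tau\int_{(t-\tau)_+}^t\bar N\Big|\le C\big(\omega(t)+\tau+\lambda^{-2/5}\big).
$$

**Proof.** From $\mathcal P_i$, build a reference neuron driven by $\bar\mu(m_i,\cdot)$, with hazard $\bar h_i$. Let $C_1$ be the constant of Lemma 3.2(ii). Let $\zeta_i$ be the first time at which $\mathcal P_i$ has an atom with $|z-\bar h_i(t)|\le C_1\omega(t)$. We take for $S_i^-$ the reference spikes before $\zeta_i$. We obtain $S_i^+$ by adding all the atoms with $t\ge\zeta_i$ and $z\le h_+$.

Consider an atom at a good time $t<\zeta_i$. If the true and reference neurons have had the same spikes so far, then $|h_i-\bar h_i|\le C_1\omega(t)<|z-\bar h_i|$. They therefore take the same decision on this atom. By induction, their spikes agree at good times before $\zeta_i$. At later good times we use $h_i\le h_+$. This proves (i).

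The reference spikes have mean density $r$ and also lie between $S_i^-$ and $S_i^+$. By the compensation formula, $\zeta_i$ has density at most $2C_1\omega$, and $S_i^+\setminus S_i^-$ has mean density at most
$$
2C_1\omega(t)+h_+\,\mathbb P(\zeta_i<t\mid m_i)\le C\omega(t).
$$
This proves (ii).

Let $J$ be an interval of length at most $2\tau$. The number of $i$ for which $S_i^\pm$ has an atom during $J$ is binomial, with mean $n\int_J\int_0^1r^\pm+O(n\tau^2)$. By Chernoff's bound, it deviates from its mean by more than $\lambda^{3/5}$ with probability at most $2e^{-\lambda^{1/5}/C}$. Take a union bound over the $O(n^2)$ such intervals with endpoints on a grid of mesh at most $1/n$. Bracket $[t-\tau,t)\cap[0,T]$ between two of them, use (i) and (ii), and divide by $\lambda$. This proves (iii). ∎

Next we bracket the Hebbian spikes. Given deterministic functions $0\le N^-\le N^+\le r_++1$, set
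$$
\Pi^\pm=\{(m_i,t):\ (t,z,u)\in S_i^\pm,\ u\le\tau N^\pm(t)\}.
$$
If $t$ is good and $N^-\le\bar N_n\le N^+$ on $[0,t]$, then

$$
\Pi^-\subset\Pi\subset\Pi^+\quad\text{up to time }t.\tag{15}
$$

Call an atom a *candidate* if $t\le T$, $z\le h_+$ and $u\le\tau(r_++1)$. Let $\hat\Pi^\pm$ be obtained from $\Pi^\pm$ by deleting the neurons with at least two candidates. Each neuron contributes to $\Pi^\pm$ with mean density $\tau N^\pm r^\pm$, and to the deleted points with mean density $O(\tau^2)$. Hence

$$
\hat\Pi^\pm\ \text{ is a sample of density }\ N^\pm r^\pm+O(\tau).\tag{16}
$$

To control the deleted points we use a first-moment bound. Suppose that the neurons independently contribute points with mean density at most $\rho$ on $[0,1]\times[0,t]$. The expected number of chains of $k$ points from distinct neurons is then at most

$$
\frac{(n\rho t)^k}{(k!)^2}\le\Big(\frac{e^2n\rho t}{k^2}\Big)^k.\tag{17}
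$$

For $\rho=C\tau^2$ and $k=\lceil\tau^{1/4}\sqrt\lambda\,\rceil$, this tends to $0$. Moreover, for a fixed integer $k_0>1/\alpha$, the probability that some neuron has $k_0$ candidates is $O(n\tau^{k_0})\to0$. The longest chain of deleted points thus has length $o(\sqrt\lambda)$ with high probability, and

$$
\sup|Y_{\Pi^\pm}-Y_{\hat\Pi^\pm}|\to0\quad\text{in probability}.\tag{18}
$$

### 4.3 Conclusion of the proof of Theorem 4.1

Take $\bar\mu=D(X,\bar N)$. Let $M$ bound $|D(x,N)|$ for $x\le\sup X+1$ and $N\le r_++1$. We choose $L\ge1$ large, then $\eta>0$ small, and set
$$
\theta(t)=\eta e^{Lt},\qquad t_0=\eta^2/L .
$$
The constants $C$ below do not depend on $L$, $\eta$ or $n$. The choice of $\eta$ makes $\theta(T)$ as small as needed and ensures $t_0<t_1$.

Define $N^\pm=\bar N\pm\theta$ on $[t_0,T]$. On $[0,t_0)$, take $N^-=0$ and $N^+=r_++1$. Let $t^*$ be the largest $t\le T$ such that, on $[0,t)$,

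$$
\max_i|x_i-X(m_i,\cdot)|\le\theta,\qquad N^-\le\bar N_n\le N^+ .\tag{19}
$$

We show that $t^*=T$ with high probability.

*The activity.* On $[0,t^*)$ we have $|\mu_i-\bar\mu(m_i,\cdot)|\le C(\theta+\mathbf 1_{[0,t_0)})$. Also $\mathcal J\theta\le\sqrt{\pi/L}\,\theta$ and $\mathcal J\mathbf 1_{[0,t_0)}\le2\sqrt{t_0}$. So $t^*$ is good for $\omega=CL^{-1/2}\theta$.

For large $L$, Lemma 4.4(iii) and the continuity of $\bar N$ give, with high probability,

$$
\bar N_n\le r_++\tfrac12\ \text{ on }[0,t^*],\qquad|\bar N_n-\bar N|\le\tfrac12\theta\ \text{ on }[t_0,t^*].\tag{20}
$$

In particular (15) holds up to and including $t^*$.

*The weights.* By (16), for large $n$ the densities of $\hat\Pi^\pm$ lie between $\beta^-$ and $\beta^+$, where
$$
\beta^\pm=\bar Nr\pm C\theta\ \text{ on }[t_0,T],\qquad \beta^-=0,\quad\beta^+=C\ \text{ on }[0,t_0).
$$
These functions satisfy the assumptions of Lemma 4.2, by (14). Together with (15) and (18), that lemma gives
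$$
U[\beta^-]-o(1)\le Y_\Pi\le U[\beta^+]+o(1)\quad\text{on }[0,1]\times[0,t^*],
$$
where $o(1)$ is uniform and in probability. Since $\bar Nr\ge r_-^2$, (12) gives
$$
|U[\beta^\pm]-Y|(m,t)\le C\big(\|\theta\|_{L^2(0,t)}+\sqrt{t_0}\big)\le CL^{-1/2}\theta(t).
$$
By Lemma 2.1, for large $L$ and with high probability,

$$
\max_i|x_i-X(m_i,\cdot)|\le\tfrac12\theta\quad\text{on }[0,t^*].\tag{21}
$$

The functions $x_i$ and $N^\pm$ are right-continuous. The activity $\bar N_n\ge0$ is piecewise constant with jumps $O(1/\lambda)$. Therefore (20) and (21) would extend (19) beyond $t^*$ if $t^*<T$. So $t^*=T$ with high probability. As $\eta$ is arbitrarily small, the first assertion follows.

*The potentials.* Let $\phi$ be bounded and Lipschitz. By the conditional independence in Lemma 4.3, $\frac1n\sum\phi(V_i,-x_i)$ differs from $\frac1n\sum\langle\pi_i,\phi(\cdot,-x_i)\rangle$ by $O(n^{-1/2})$ in $L^2$.

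Let $\bar\pi_i$ be the corresponding conditional law for the reference neuron. If $t^*=T$ and $\zeta_i>t$, the two neurons have the same last reset. Girsanov's formula and the lower bound on the survival probability give
$$
\|\pi_i-\bar\pi_i\|_{TV}\le C\|\mu_i-\bar\mu(m_i,\cdot)\|_{L^2(0,t)}\le C\theta(T).
$$
Also $\mathbb P(\zeta_i\le t)\le C\theta(T)$. Finally, the variables $\langle\bar\pi_i,\phi(\cdot,-X(m_i,t))\rangle$ are independent and identically distributed, with mean $\int\phi\,dp(t)$. We conclude by the law of large numbers, letting $\eta\to0$. ∎

## 5 Selection of steady states by the network

We recall the steady states of [20, Theorem 6.1]. Given $\bar N>0$, let $Q(\cdot,w)$ and $F(w)$ be the stationary density and firing rate of a neuron with constant current $I(w)+w\sigma(\bar N)$. For a bounded Borel set $A\subset(-\infty,0)$, put

$$
P=H^0Q,\qquad H^0(w)=\frac{|w|\,\mathbf 1_A(w)}{\bar NF(w)},\qquad\text{where}\quad\int H^0=1,\quad\int_A|w|\,dw=\bar N^2 .\tag{22}
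$$

Each such $P$ is a stationary weak solution of (1). It satisfies (4), by the explicit formula for $Q$ in [20, Section 3.1].

**Theorem 5.1 (Steady states kept by the network).** *Assume (3), let $\varepsilon>0$, and take $p^0=P$ as in (22).*

*If $A=(-\varphi,0)$ up to a null set, the limit of the network is $p(t)=P$ for all $t$. Its output is the triangle $N(w)=|w|/\bar N$ on $(-\sqrt2\,\bar N,0)$.*

*For any other $A$, the limit satisfies $H(t)\ne H^0$ at arbitrarily small times.*

States of both kinds exist. Indeed, fix $w_0\le0$ and take $A=(-\varphi,w_0)$, with $\varphi$ determined by the second constraint in (22). Then $\int H^0$ varies continuously from $0$ to $\infty$ with $\bar N$, because $F$ is positive, continuous and bounded above. When $w_0<0$, the theorem gives two different weak solutions with the same initial datum.

**Proof.** Let $\beta(m)=\bar NF(-X^0(m))$ and $x=X^0(m)$. We use (13) in the time variable $e^{2\varepsilon s}$, and then (22):
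$$
U[\beta](m,t)=\sup_{y\in X^0([0,m])}\Big\{y+\Big(2(e^{2\varepsilon t}-1)\int_y^x\xi\,\mathbf 1_A(-\xi)\,d\xi\Big)^{1/2}\Big\}.
$$
The expression in braces is at most

$$
y+\sqrt{(e^{2\varepsilon t}-1)(x^2-y^2)}\ \le\ e^{\varepsilon t}x,\tag{23}
$$

and the last inequality is an equality only at $y=e^{-\varepsilon t}x$.

If $A=(-\varphi,0)$, this value is attained, so $U[\beta]=e^{\varepsilon t}X^0$. The pair $(X^0,F(-X^0))$ then solves (7), and it is the variational solution by uniqueness. The second constraint in (22) gives $\varphi=\sqrt2\,\bar N$.

Conversely, suppose that $H(t)=H^0$ on some interval $[0,t_1]$. Then $X(m,\cdot)=X^0(m)$ on this interval, for almost every $m$. Lemma 3.2(ii) gives $|\bar N(\cdot)-\bar N|\le C\mathcal J|\bar N(\cdot)-\bar N|$. So the activity is constant, and $r=F(-X^0)$ for almost every $m$.

Null sets of ranks do not affect $U$, hence $U[\beta](m,t_1)=e^{\varepsilon t_1}x$ for almost every $m$. By (23), a maximizing sequence of $y$ tends to $e^{-\varepsilon t_1}x$, and $-A$ has full measure in $(e^{-\varepsilon t_1}x,x)$. This holds for almost every $x\in-A$. Starting from $\varphi=\operatorname{ess\,sup}(-A)$ and iterating, we find that $-A$ has full measure in $(0,\varphi)$. ∎

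## 6 Fluctuations at the onset of learning

The bracketing is precise enough to identify the fluctuations of a network which has not yet learned anything.

**Theorem 6.1 (Tracy–Widom fluctuations).** *Assume (3) and $\frac12\le\alpha<1$. Let all weights be initially zero. Let the initial potentials have the stationary law for the current $I(0)$, with firing rate $r_0$. Take times $t_n$ such that $\lambda t_n\to\infty$ and $\lambda t_n^4\to0$, and set $\Lambda=\lambda r_0^2t_n$. Then*
$$
\frac{\delta_n^{-1}\max_ix_i(t_n)-2\sqrt\Lambda}{\Lambda^{1/6}}
$$
*converges in law to the GUE Tracy–Widom distribution.*

**Proof.** All the events below hold with high probability. By Section 4.3, $\bar N_n\le r_++1$ and $|\mu_i|\le M$ on $[0,1]$. Every Hebbian spike in this interval is therefore a candidate. From now on we count only the candidates in $[0,t_n]$.

Since $n\tau^2t_n^2\to0$, no neuron has two candidates, so nothing is deleted in (16). By (17) with $\rho=C\tau$, chains of candidates have length at most $C\sqrt{\lambda t_n}$. Hence $x_i\le C\sqrt{t_n}$ on $[0,t_n]$. The time $t_n$ is thus good for the reference current $\bar\mu\equiv I(0)$ and $\omega\equiv Ct_n$.

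Put $\rho_n=C(t_n+\tau+\lambda^{-2/5})$. Lemma 4.4(iii) gives $\bar N_n\le r_0+\rho_n$ on $[0,t_n]$, and $\bar N_n\ge r_0-\rho_n$ on $[\tau,t_n]$. By (15) and (16), the cloud $\Pi_n=\Pi\cap\{t\le t_n\}$ lies between two samples of constant densities:

- $r_0^2-C\rho_n$ on $[0,1]\times[\tau,t_n]$;
- $r_0^2+C\rho_n$ on $[0,1]\times[0,t_n]$.

We have $\tau\le1/\lambda$ and $\lambda t_n^4\to0$, so $\rho_n+\tau/t_n=o(\Lambda^{-1/3})$. Both samples therefore have $\Lambda+o(\Lambda^{2/3})$ points in probability.

Baik, Deift and Johansson [3] proved that, if $\ell_d$ is the length of the longest increasing subsequence of a uniform permutation of size $d$, then $d^{-1/6}(\ell_d-2\sqrt d)$ converges to the GUE Tracy–Widom law. We apply this to both samples, conditionally on their sizes. It follows that $\Lambda^{-1/6}(\ell(\Pi_n)-2\sqrt\Lambda)$ has the same limit.

By Lemma 2.1, $\delta_n^{-1}\max_ix_i(t_n)$ lies between $e^{-\varepsilon t_n}\ell(\Pi_n)$ and $\ell(\Pi_n)$. These differ by $O(t_n\sqrt\Lambda)=o(\Lambda^{1/6})$. ∎

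## 7 Conclusions and perspectives

Under (3)–(4), the inhibitory learning equation of [20] is the limit of a spiking network whose weights are longest chains of its own coincident spikes. This representation gives global solutions at every learning speed and singles out one weak solution. Among the states (22), it keeps exactly the triangular ones used for pattern recognition in [20]. This requires neither a diffusion in $w$ nor a monotone input.

The convergence is proved on bounded time intervals, and we make no claim on the attractivity of the steady states. For excitatory weights, the one-sided bound of Lemma 3.2 is lost and another estimate on the firing rate is needed. We also use that coincidences are sparse, so the argument does not settle the problem left open in [14].

Two further questions are the fluctuations at times of order one, where discount and feedback both matter, and the case of random quanta, which leads to the weighted last passage models of [4, 19].
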